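# EXACT, PROXIMAL, AND SAFEGUARDED BLOCK MINIMIZATION OF CONVEX FUNCTIONS. CONDITIONS FOR CONVERGENCE WITH FINITE PATH LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Willekens, Pór, and Raquillet showed that cyclic block minimization of a differentiable convex function with bounded level sets has only optimal cluster points. The sequence itself may fail to converge. This paper gives two settings, in finite dimensions, in which it converges whenever a minimizer exists, along a path whose length is at most a constant times the initial distance to the minimum set.

The first setting requires a Lipschitz gradient, and either strong convexity within each block or a fixed proximal term. Nonsmooth block-separable terms are allowed, as is any order of the blocks with bounded gaps. The second requires only differentiability on an open domain, and adds a proximal term when a sweep fails a simple test. Neither setting needs bounded level sets, an error bound, or a Kurdyka–Łojasiewicz inequality.

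Both results follow from a geometric theorem: a path through nested convex sets with a common point has finite length if each step is at most a fixed multiple of the distance to the next set. The constants depend on the dimension and are very large.

---

Tables with prescribed marginal totals are commonly estimated by correcting one group of Lagrange multipliers at a time. The RAS method, its multiproportional extension, and the modified Friedlander method all work in this way. Willekens, Pór, and Raquillet (1979) treat them as instances of one general iterative procedure, whose convergence is the subject of their Lemma 2. Their Theorems 4 and 5 are deduced from that lemma.

The lemma leaves several questions open. Do the multipliers settle at one optimal point, or can they drift forever along the minimum set? Is the sum of all corrections finite? What happens if the level sets are unbounded? These questions arise naturally, because marginal constraints are redundant and their multipliers are not unique.

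The paper has four sections. The first formulates the procedure and reviews earlier work. The second states the results, the third applies them to adjustment problems, and the fourth records their limitations. Proofs are given in Appendix A.

## 1. PROBLEM FORMULATION

### 1.1 The General Iterative Procedure

Split $y\in\mathbb R^n$ into blocks $y=(y_1,\dots,y_m)$. We write $|\cdot|$ for the Euclidean norm and $\nabla_i$ for the gradient in block $i$. The problem is to minimize

$$F(y)=f(y)+\sum_{i=1}^m h_i(y_i), \tag{1.1}$$

where $f$ and the $h_i$ are closed proper convex functions.

Fix $\tau\ge0$ and $y^0\in\operatorname{dom}F$. Step $s$ selects a block $i(s)$ and computes

$$y^s\in\operatorname{argmin}\Big\{F(y)+\tfrac{\tau}{2}|y-y^{s-1}|^2:\ y_j=y_j^{s-1}\text{ for }j\ne i(s)\Big\}. \tag{1.2}$$

The step is *exact* if $\tau=0$ and *proximal* if $\tau>0$. The *length* of a run is $\sum_s|y^s-y^{s-1}|$.

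Lemma 2 of Willekens et al. concerns exact steps in cyclic order, with $h_i=0$. It assumes that $f$ is continuously differentiable on its domain and has no direction of recession, so that its level sets are bounded. It concludes that $f(y^s)\to\min f$, that the sequence is bounded, and that every cluster point is a minimizer.

### 1.2 Earlier Convergence Results: A Comparison

Four groups of results are relevant.

(i) *Values and cluster points.* Grippo and Sciandrone (2000) and Tseng (2001) give general theorems of this kind. Beck and Tetruashvili (2013) and Hong et al. (2017) obtain $O(1/s)$ bounds on the values in terms of the radius of the initial level set. For adjustment problems, Tseng and Bertsekas (1987) and Kiwiel (1997) prove convergence of the primal solutions under weak hypotheses.

(ii) *Convergence of the whole sequence.* Luo and Tseng (1992) prove linear convergence for functions $g(Ey)+\langle b,y\rangle$, where $g$ is strictly convex and has a positive definite Hessian at the solution. Attouch, Bolte, and Svaiter (2013) and Xu and Yin (2013) prove finite length for bounded runs under a Kurdyka–Łojasiewicz (KL) inequality. Convexity does not imply that inequality, even for $C^2$ functions in the plane (Bolte et al. 2010).

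(iii) *A counterexample.* Bolte and Pauwels (2022) construct a smooth coercive convex function in the plane for which exact block minimization does not converge. To obtain convergence in Lemma 2, one must therefore add a hypothesis or modify the procedure.

(iv) *Steepest descent.* Bounded steepest descent curves of convex functions have finite length without any KL inequality (Manselli and Pucci 1991, Daniilidis et al. 2015). These curves are *self-contracted*: the distance to any later point does not increase. Stepanov and Teplitskaya (2017) treat arbitrary fixed norms, and Böhm and Daniilidis (2022) treat proximal gradient sequences. Daniilidis, Deville, and Durand-Cartagena (2019) allow a departure from self-contraction that is small in relation to the dimension.

The fourth group is closest to the present work. Block minimization, however, need not be self-contracted, and its direction may make a large angle with the negative gradient. We are not aware of an earlier length bound that allows an arbitrary fixed departure of this kind, or of an earlier proof of Theorems 2 to 5 without an error bound or a KL inequality.

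## 2. CONVERGENCE OF THE GENERAL PROCEDURE

### 2.1 A Geometric Result

**Theorem 1**

For every $n$ and every $\kappa\ge1$ there is a constant $G(n,\kappa)$ with the following property. Let $K_0\supset K_1\supset\dots\supset K_T$ be closed convex subsets of $\mathbb R^n$, and let $x_k\in K_k$. Suppose that numbers $p_k$ satisfy

$$|x_{k+1}-x_k|\le p_k\le\kappa\operatorname{dist}(x_k,K_{k+1}),\qquad 0\le k<T. \tag{2.1}$$

Then

$$\sum_{k<T}p_k\le G(n,\kappa)\,|x_0-z|\qquad\text{for every }z\in K_T .$$

For $\kappa=1$ the points are successive projections, which is the known self-contracted case. The new assertion is that $\kappa$ may be arbitrarily large.

Dependence on $n$ is unavoidable. If $K_k$ requires the first $k$ coordinates to be at least $1$, successive projections from the origin have length $n$ and end at distance $\sqrt n$.

### 2.2 Exact and Proximal Steps

Suppose that the iterates lie in a set $S$, for instance the initial level set, and that the following conditions hold.

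(H1) The function $f$ is differentiable at each point of $S$, and $\nabla f$ is $L$-Lipschitz on $S$.

(H2) There is $\mu\ge0$, with $\mu+\tau>0$, such that

$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac\mu2|y'-y|^2$$

whenever $y,y'\in S$ differ in one block only.

(H3) Each block is selected at least once in any $B$ consecutive steps.

For proximal steps, (H2) holds automatically with $\mu=0$. Put

$$a=\tau+\mu/2,\qquad b=\sqrt m\,L+\tau,\qquad C=G\big(n,\max\{1,bB/a\}\big).$$

**Theorem 2**

Under (H1) to (H3), the sequence (1.2) has the following properties.

(i) If $F(z)\le F(y^{NB})$, the first $NB$ steps have length at most $C|y^0-z|$.

(ii) For every $z\in\mathbb R^n$ and every $N\ge1$,

$$F(y^{NB})-F(z)\le\frac{C(C+1)\,b\,|y^0-z|^2}{N}.$$

In particular, $F(y^s)\to\inf F$.

(iii) If $F$ has a minimizer, then $y^s$ converges to a minimizer, $F(y^s)-\min F=o(1/s)$, and

$$\sum_{s\ge1}|y^s-y^{s-1}|\le C\operatorname{dist}(y^0,\operatorname{argmin}F).$$

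If $F$ has no minimizer, then $|y^s|\to\infty$.

In the original setting of bounded level sets, a condition near the minimum set is enough.

**Theorem 3**

Let $f$ be closed, proper, and convex, differentiable on its open domain, and without a direction of recession. Suppose that $f$ is $C^2$ near its minimum set, and that each diagonal block $\nabla^2_{ii}f$ is positive definite at every minimizer. Then exact cyclic block minimization of $f$ converges to a minimizer and has finite length.

The full Hessian may be singular, and the KL inequality may fail. For example, let $f_0$ be a coercive convex $C^2$ function in the plane that violates it. Then

$$f_0(y_1+y_2,\;y_3+y_4)+(y_1-y_2)^2+(y_3-y_4)^2$$

also violates it, but satisfies the hypotheses of Theorem 3 with four scalar blocks.

### 2.3 A Safeguarded Algorithm

The next algorithm covers every function admitted by Lemma 2 of Willekens et al., and also functions with directions of recession. It keeps the exact sweep whenever that sweep passes a test. Here $h_i=0$.

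**Step 0**

Choose $x=x_0\in\operatorname{dom}f$.

**Step 1**

If $\nabla f(x)=0$, stop. Otherwise set $\tau=0$.

**Step 2**

Starting at $x$, apply (1.2) to blocks $1,\dots,m$ in turn. Let $x^+$ be the result and $p$ the length of these $m$ steps. If $\tau=0$ and some block minimum is not attained, regard the test in Step 3 as failed.

**Step 3**

If

$$|\nabla f(x)|\,p\le2\sqrt m\,\big(f(x)-f(x^+)\big), \tag{2.2}$$

accept the sweep, replace $x$ by $x^+$, and return to Step 1. Otherwise replace $\tau$ by $\max\{1,2\tau\}$ and return to Step 2.

**Theorem 4**

Let $f$ be closed, proper, and convex, and differentiable on its open domain. Then only finitely many trials are rejected at each point, and the accepted points $x_k$ satisfy $f(x_k)\to\inf f$.

If $f$ has a minimizer, the algorithm stops at or converges to a minimizer, and the accepted sweeps have total length at most

$$G(n,2\sqrt m)\operatorname{dist}(x_0,\operatorname{argmin}f).$$

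If $f$ has no minimizer, then $|x_k|\to\infty$.

The constant in this theorem does not depend on $f$.

### 2.4 Other Descent Procedures

Theorem 1 also shows that convexity can replace the KL inequality under the descent conditions of Attouch, Bolte, and Svaiter (2013).

**Theorem 5**

Let $F$ be a closed proper convex function on $\mathbb R^n$ that has a minimizer. Let $x_k\in\operatorname{dom}F$ and $\ell_k=|x_{k+1}-x_k|$. Suppose that, for some $a,b>0$ and all $k$,

$$F(x_k)-F(x_{k+1})\ge a\ell_k^2,\qquad \operatorname{dist}\big(0,\partial F(x_{k+1})\big)\le b\ell_k .$$

Then $\sum_k\ell_k<\infty$, and $x_k$ converges to a minimizer.

## 3. APPLICATION (ADJUSTMENT PROBLEMS)

### 3.1 Multiproportional and Modified Friedlander Adjustment

Assume that the prior values $m^o_{ijk}$ and some feasible table $\bar m_{ijk}$ are positive on the free cells. Omit margins that contain no free cell, and put $t_{ijk}=\lambda_{ij}+\nu_{ik}+\zeta_{jk}$. Up to a constant, the two dual functions of Willekens et al. are sums over the free cells of

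$$m^o_{ijk}e^{-1-t_{ijk}}+\bar m_{ijk}t_{ijk}\qquad\text{and}\qquad-2m^o_{ijk}\sqrt{1+t_{ijk}}+\bar m_{ijk}t_{ijk},$$

the second being defined for $t_{ijk}\ge-1$.

As functions of $t$, both have compact level sets. They therefore attain their minima, and $t$ stays bounded during a run. In the second case, a step that changes $t_{ijk}$ leaves the fitted value $m^o_{ijk}/\sqrt{1+t_{ijk}}$ no larger than a prescribed margin. Hence $1+t_{ijk}$ also stays away from zero.

The iterates thus lie in a convex set on which the Hessian is bounded and its three diagonal blocks are uniformly positive definite. Theorem 2 applies, whether or not $\lambda_{11}$ is fixed. The multipliers converge to one dual solution, and their corrections are absolutely summable.

For these two particular functions, the theory of Luo and Tseng (1992) already gives such conclusions. The next class of problems lies outside that theory.

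### 3.2 General Distances with Convex Side Conditions

Consider the problem

$$\min d(X)\qquad\text{subject to}\qquad A_iX\in C_i,\quad i=1,\dots,m,$$

where $d$ is closed, proper, and strongly convex, and the $C_i$ are nonempty closed convex sets. The distance need not be separable, and the sets need not be polyhedral.

The dual has the form (1.1), with $f(y)=d^*(-\sum_iA_i^{\mathsf T}y_i)$ and with $h_i$ the support function of $C_i$. Condition (H1) holds everywhere. Condition (H2) holds for proximal steps. It also holds for exact steps if $\nabla d$ is Lipschitz and each $A_i$ has full row rank.

In either case, suppose that (H3) holds and that a dual solution exists. By Theorem 2, the multipliers converge with finite length. So do the tables $X^s=\nabla d^*(-\sum_iA_i^{\mathsf T}y_i^s)$, and the dual optimality conditions show that their limit is optimal.

The choice $d(X)=\frac12|X-X^o|^2$ and $A_i=I$ gives Dykstra's algorithm (Gaffke and Mathar 1989). Its correction vectors therefore converge, for any finite number of closed convex sets in Euclidean space, exactly when a dual solution exists.

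## 4. CONCLUSION AND FURTHER RESEARCH

Under (H1) to (H3), or with the safeguard (2.2), optimal cluster points can be replaced by convergence with finite length. Bounded level sets can be replaced by the existence of a minimizer. The example of Bolte and Pauwels shows that the condition $\mu+\tau>0$ cannot simply be omitted from Theorem 2, nor the safeguard from Theorem 4.

Two limitations remain. First, the proof gives for $G(n,\kappa)$ a tower of exponentials whose height grows with $n$. Theorem 2(ii) therefore removes the radius of the level set from the known bounds at the price of a much larger constant. The true size of $G$ is not determined here. Second, no claim is made for orders in which the gaps between updates of a block are unbounded.

## APPENDIX A: PROOFS OF THEOREMS 1 TO 5

### Proof of Theorem 1

Each $x_k$ is separated from the later points by a hyperplane. We use induction on the dimension spanned by the normals of these hyperplanes. If later points surrounded $x_k$, the nearby normals would almost lie in a smaller subspace, and the induction hypothesis would prevent the path from reaching those points. The later points must therefore lie essentially in a pointed cone, and this bounds the length.

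The last implication (Lemma 4) is a discrete form of the width argument of Manselli and Pucci (1991) and Daniilidis et al. (2015). Induction on dimension was used for related problems by Meshulam (1996) and by Stepanov and Teplitskaya (2017).

Fix $c\in(0,1]$. An *$(r,\varepsilon)$-chain* consists of points $x_0,\dots,x_T\in\mathbb R^n$, with $T\ge1$, and vectors $v_0,\dots,v_{T-1}$ of norm at most $1$ in an $r$-dimensional subspace $W$, such that

$$\langle v_k,x_j-x_k\rangle\ge c\ell_k-\varepsilon|x_j-x_k|,\qquad 0\le k<j\le T, \tag{A1}$$

where $\ell_k=|x_{k+1}-x_k|$. Its *length* and *depth* are

$$\Lambda=\sum_{k<T}\ell_k,\qquad D=\max_{k<T}\big(c\ell_k+\langle v_k,x_k-x_0\rangle\big).$$

Always $D\ge0$. If $\Lambda>0$, the first nonzero step shows that $D>0$. Every stretch of consecutive points of a chain is again a chain. Let $P$ denote the orthogonal projection onto $W$.

**Lemma 1**

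For each $r\ge0$ there is $\varepsilon_r\in(0,c/2]$, depending only on $r$ and $c$, such that every $(r,\varepsilon_r)$-chain satisfies $D\ge\varepsilon_r\Lambda$.

For $r=0$, take $\varepsilon_0=c/2$. Then (A1) with $j=k+1$ forces $\ell_k=0$.

Now let $r\ge1$, assume the lemma for $r-1$, and write $\alpha=\varepsilon_{r-1}$. Define

$$\beta_1=\tfrac12,\qquad \beta_p=\frac{\alpha^2\beta_{p-1}^2}{1024}\quad(2\le p\le r+1),\qquad \beta=\beta_{r+1}.$$

Fix a net of $N$ unit vectors in $W$ such that every unit vector of $W$ is within $\beta/2$ of the net. The number $N$ depends only on $r$ and $\beta$. Put

$$\sigma=\frac{c\beta}{12N},\qquad C_1=\frac{4N}{c\beta},\qquad Q=\frac{6}{c\beta},$$

$$\varepsilon_r=\min\Big\{\frac\alpha2,\ \frac{\beta\sigma}2,\ \frac{\beta}{4C_1},\ \frac1{2C_1Q^{N+1}}\Big\}.$$

Lemmas 2 to 4 concern an $(r,\varepsilon_r)$-chain and are proved under this induction hypothesis.

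**Lemma 2**

Let $k<q$. Let $z_1,\dots,z_p$ be points with $P(z_i-x_k)=\rho_ie_i$, where $\rho_i>0$ and $|e_i|=1$. Put $\rho=\min_i\rho_i$, and assume that $|x_q-x_k|\ge\rho$.

Let $\lambda_i\ge\lambda>0$ be weights with sum $1$, and let $0<\delta\le\alpha^2\lambda^2/64$. Suppose that

$$\langle v_l,z_i-x_l\rangle\ge c\ell_l-\delta\rho_i \tag{A2}$$

for all $i$ and all $l$ with $k\le l<q$ and $|x_l-x_k|\le\rho$. Then $\big|\sum_i\lambda_ie_i\big|>\delta$.

*Proof*

Suppose that $|\sum_i\lambda_ie_i|\le\delta$. Put $\theta=\alpha\lambda/8$, so that $\delta\le\theta<1$. Replace $q$ by the first index after $k$ with $|x_q-x_k|\ge\theta\rho$.

For $k\le l<q$, set $D_l=c\ell_l+\langle v_l,x_l-x_k\rangle$. Then $D_l\ge-\theta\rho$. Since $v_l\in W$, inequality (A2) gives

$$\langle v_l,e_i\rangle\ge D_l/\rho_i-\delta\ge-2\theta. \tag{A3}$$

Consequently $\lambda_1\langle v_l,e_1\rangle\le\delta+2\theta\le3\theta$. Together with (A3), this yields

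$$|\langle v_l,e_1\rangle|\le\alpha/2. \tag{A4}$$

Averaging the first inequality in (A3) with the weights $\lambda_i$ gives $D_l\sum_i\lambda_i/\rho_i\le2\delta$. The sum is at least $\lambda/\rho$, so

$$D_l\le2\delta\rho/\lambda. \tag{A5}$$

Replace each $v_l$ by $v_l-\langle v_l,e_1\rangle e_1$. By (A4) and $\varepsilon_r\le\alpha/2$, the stretch $x_k,\dots,x_q$ becomes an $(r-1,\alpha)$-chain. Let $\Lambda'$ be its length. By (A4) and (A5), its depth is at most $2\delta\rho/\lambda+\alpha\Lambda'/2$. By the induction hypothesis, its depth is at least $\alpha\Lambda'$. Hence

$$\Lambda'\le\frac{4\delta\rho}{\alpha\lambda}\le\frac{\theta\rho}2 .$$

This contradicts $|x_q-x_k|\ge\theta\rho$. ∎

**Lemma 3**

For each $k<T$ there is a vector $u$ in the net such that

$$\langle u,x_j-x_k\rangle\ge\frac{c\beta}{2}\ell_k-3\sigma|x_j-x_k|\qquad\text{for all }j>k. \tag{A6}$$

*Proof*

Let $E$ be the set of unit vectors $P(x_j-x_k)/|P(x_j-x_k)|$, taken over the indices $j>k$ for which $|P(x_j-x_k)|>\sigma|x_j-x_k|$.

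We claim that every convex combination of $p$ elements of $E$ has norm greater than $\beta_p$, for $1\le p\le r+1$. This is clear for $p=1$. Assume it for $p-1$, and suppose that $|\sum_{i\le p}\lambda_ie_i|\le\beta_p$.

If some weight were less than $\beta_{p-1}/4$, deleting its term and renormalizing would give a combination of norm at most

$$\tfrac87\big(\beta_p+\beta_{p-1}/4\big)<\beta_{p-1},$$

which is impossible. Thus every weight is at least $\lambda=\beta_{p-1}/4$.

Let $e_i$ come from the index $j_i$. Apply Lemma 2 with $z_i=x_{j_i}$, $q=\min_ij_i$, and $\delta=\beta_p=\alpha^2\lambda^2/64$. Clearly $|x_q-x_k|\ge\rho$. For the indices $l$ in (A2),

$$\varepsilon_r|z_i-x_l|\le\varepsilon_r(\rho_i/\sigma+\rho)\le\beta\rho_i\le\delta\rho_i ,$$

so (A2) follows from (A1). Lemma 2 now gives a contradiction, and the claim is proved.

If $E$ is nonempty, Carathéodory's theorem shows that the point of $\operatorname{conv}E$ nearest to the origin has norm greater than $\beta$. The unit vector in its direction has inner product at least $\beta$ with every element of $E$. Hence some net vector $u$ satisfies $\langle u,e\rangle\ge\beta/2$ for all $e\in E$. If $E$ is empty, take any net vector.

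Write $d=x_j-x_k$. If $|Pd|>\sigma|d|$, then $\langle u,d\rangle\ge\frac\beta2|Pd|$. Otherwise $\langle u,d\rangle\ge-|Pd|\ge-\sigma|d|$. In both cases,

$$\langle u,d\rangle\ge\tfrac\beta2|Pd|-2\sigma|d|.$$

Finally, (A1) gives $|Pd|\ge c\ell_k-\varepsilon_r|d|$, and $\varepsilon_r\le\sigma$. This proves (A6). ∎

**Lemma 4**

The length of the chain satisfies $\Lambda\le C_1\operatorname{diam}\{Px_0,\dots,Px_T\}$.

*Proof*

Denote the diameter by $d_P$, and put $t_j=\sum_{l<j}\ell_l$. Assign to each $k<T$ a net vector satisfying (A6).

For a fixed net vector $u$, let $H(j)=\langle u,x_j\rangle+3\sigma t_j$. If $u$ is assigned to $k$, then $H(j)-H(k)\ge c\beta\ell_k/2$ for all $j>k$. Apply this with $j$ the next index to which $u$ is assigned, or with $j=T$ if there is none. The sum telescopes, and

$$\frac{c\beta}2\sum_{k\text{ assigned }u}\ell_k\le d_P+3\sigma\Lambda .$$

Summing over the net gives $c\beta\Lambda/2\le Nd_P+c\beta\Lambda/4$, as required. ∎

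*Completion of the proof of Lemma 1*

It suffices to prove $\Lambda\le2C_1Q^{N+1}D$. Suppose that this fails. Then $\Lambda>0$, and so $D>0$.

Put $R_k=|P(x_k-x_0)|$. By Lemma 4, $\max_kR_k\ge\Lambda/(2C_1)>Q^{N+1}D$. For $i=1,\dots,N+1$, let $k_i$ be the first index with $R_{k_i}\ge Q^iD$. The definition of $D$ gives $c\ell_k\le D+R_k$. Applying this at $k=k_i-1$, we obtain

$$Q^iD\le R_{k_i}\le\frac3c\,Q^iD. \tag{A7}$$

For these indices, write $w_k=P(x_k-x_0)/R_k$. Two of the $N+1$ vectors $w_{k_i}$ lie within $\beta/2$ of the same net vector. By (A7) and the choice of $Q$, their indices $k<j$ satisfy

$$|w_j-w_k|\le\beta,\qquad R_k\le\frac\beta2R_j,\qquad D\le\beta R_k .$$

Apply Lemma 2 with $q=j$, $z_1=x_j$, $z_2=x_0$, $\lambda_1=\lambda_2=\lambda=\frac12$, and $\delta=\beta\le\alpha^2/256$. Here

$$\rho_2=R_k,\qquad e_2=-w_k,\qquad \rho_1\ge R_j/2\ge R_k .$$

In particular, $|x_j-x_k|\ge\rho$.

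For $z_2$, condition (A2) follows from the definition of $D$, since $D\le\beta\rho_2$. For $z_1$, note that $R_l\le R_j$ for $l\le j$. By Lemma 4, the stretch $x_0,\dots,x_j$ has length at most $2C_1R_j\le4C_1\rho_1$. Thus $\varepsilon_r|x_j-x_l|\le\beta\rho_1$, and (A2) follows from (A1).

Lemma 2 therefore gives $|e_1+e_2|>2\beta$. On the other hand,

$$|e_1+e_2|\le|e_1-w_j|+|w_j-w_k|\le\frac{2R_k}{R_j}+\beta\le2\beta .$$

This contradiction proves Lemma 1. ∎

*Deduction of Theorem 1*

Take $c=1/\kappa$. Let $v_k$ be the unit vector from $x_k$ toward its projection onto $K_{k+1}$, with $v_k=0$ if $x_k\in K_{k+1}$. By convexity and (2.1),

$$\langle v_k,y-x_k\rangle\ge\operatorname{dist}(x_k,K_{k+1})\ge c\ell_k\qquad\text{for all }y\in K_{k+1}.$$

Taking $y=x_j$ shows that the points form an $(n,\varepsilon_n)$-chain. Taking $y=z$ gives

$$c\ell_k+\langle v_k,x_k-x_0\rangle\le\langle v_k,z-x_0\rangle\le|z-x_0| .$$

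By Lemma 1, $\Lambda\le|z-x_0|/\varepsilon_n$. Since $x_{k+1}\in K_{k+1}$, (2.1) also gives $p_k\le\kappa\ell_k$. The theorem holds with $G(n,\kappa)=\kappa/\varepsilon_n$. ∎

### Proof of Theorem 2

Put $\Delta^s=y^s-y^{s-1}$, identified when convenient with its block $i(s)$. The optimality condition for (1.2) is

$$\xi^s:=-\nabla_{i(s)}f(y^s)-\tau\Delta^s\in\partial h_{i(s)}\big(y^s_{i(s)}\big).$$

By (H2) and the subgradient inequality, with $i=i(s)$,

$$f(y^{s-1})\ge f(y^s)+\langle\xi^s,\Delta^s\rangle+a|\Delta^s|^2, \tag{A8}$$

$$h_i(y_i^{s-1})\ge h_i(y^s_i)-\langle\xi^s,\Delta^s\rangle. \tag{A9}$$

In particular, $F(y^s)$ is nonincreasing.

Consider $B$ consecutive steps, leading from $x$ to $x^+$, with total length $p$. Let $s_i$ be the first of them that updates block $i$. Use the subgradient inequality for $h_i$ at $y_i^{s_i}=x_i+\Delta^{s_i}$, followed by (A9) for the later updates of that block. For every $z$ this gives

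$$h_i(z_i)\ge h_i(x_i^+)-\sum_{s:\,i(s)=i}\langle\xi^s,\Delta^s\rangle+\langle\xi^{s_i},z_i-x_i\rangle ,$$

where $s$ ranges over these $B$ steps. Convexity of $f$ and (A8) give

$$f(z)\ge f(x^+)+\sum_s\langle\xi^s,\Delta^s\rangle+a\sum_s|\Delta^s|^2+\langle\nabla f(x),z-x\rangle .$$

Add these inequalities. The coefficient of $z-x$ is the vector $w$ with blocks

$$w_i=\nabla_if(x)-\nabla_if(y^{s_i})-\tau\Delta^{s_i}.$$

By (H1), $|w|\le bp$. Also $\sum_s|\Delta^s|^2\ge p^2/B$. Therefore

$$F(z)\ge F(x^+)+\frac aBp^2-bp\,|z-x|\qquad\text{for all }z. \tag{A10}$$

Now let $x_k=y^{kB}$, let $p_k$ be the length of the steps from $x_k$ to $x_{k+1}$, and put $K_k=\{F\le F(x_k)\}$. For $z\in K_{k+1}$, (A10) gives $p_k\le(bB/a)|z-x_k|$. Thus (2.1) holds, and Theorem 1 proves (i).

In (ii) we may assume $F(z)\le F(x_N)$. Part (i) then gives $|z-x_k|\le(C+1)|z-y^0|$ for $k\le N$. Summing (A10), we obtain

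$$\sum_{k=1}^N\big(F(x_k)-F(z)\big)\le C(C+1)\,b\,|z-y^0|^2 . \tag{A11}$$

The terms are nonincreasing, so (ii) follows.

For (iii), suppose that a minimizer exists, and let $z$ be the one nearest to $y^0$. Letting $N\to\infty$ in (i) gives the length bound, and hence convergence. The limit is a minimizer by (ii) and lower semicontinuity. By (A11), the gaps $F(x_k)-\min F$ are summable. Being monotone, they are $o(1/k)$.

If no minimizer exists, (ii) and lower semicontinuity exclude cluster points. Hence $|y^s|\to\infty$. ∎

### Proof of Theorem 3

We first verify convergence of the values, which is the conclusion of Lemma 2 of Willekens et al. The initial level set is compact. Choose a subsequence of sweeps along which the $m+1$ points of the sweep converge, say to $z^0,\dots,z^m$.

All these points have the value $\lim_sf(y^s)$. Moreover, $\nabla_if(z^i)=0$, and $z^{i-1}-z^i$ lies in block $i$. The tangent affine minorant of $f$ at $z^i$ is therefore exact at $z^{i-1}$. By differentiability, $\nabla f(z^{i-1})=\nabla f(z^i)$. The common gradient vanishes in every block, so $f(y^s)\to\min f$.

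The minimum set is compact. On some neighborhood of it, the Hessian is bounded and its diagonal blocks are uniformly positive definite. For large $s$, the convex set $\{f\le f(y^s)\}$ lies in that neighborhood. Conditions (H1) and (H2) hold on this set, and Theorem 2 applies to the rest of the run. ∎

### Proof of Theorem 4

A differentiable convex function has a continuous gradient on its open domain. Consider a trial sweep $x=y^0,\dots,y^m=x^+$, with steps $\Delta^i$. It satisfies

$$\nabla_if(y^i)=-\tau\Delta^i,\qquad f(x)-f(x^+)\ge\tau|x^+-x|^2,\qquad p\le\sqrt m\,|x^+-x|. \tag{A12}$$

Hence (2.2) holds whenever $|\nabla f(x)|\le2\tau|x^+-x|$.

Take any sequence of trials with $\tau\to\infty$ and $x\to\bar x\in\operatorname{dom}f$, where $\nabla f(\bar x)\ne0$. Monotonicity of the gradient gives $\tau|\Delta^i|\le|\nabla_if(y^{i-1})|$. By induction on $i$, all $y^i$ tend to $\bar x$. By (A12), $\tau(x^+-x)\to-\nabla f(\bar x)$. Such trials are therefore eventually accepted. Taking $x$ constant shows that only finitely many trials are rejected at each point.

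Let $x_k$ be the accepted points, and put $K_k=\{f\le f(x_k)\}$. For $z\in K_{k+1}$,

$$f(x_k)-f(x_{k+1})\le f(x_k)-f(z)\le|\nabla f(x_k)|\,|x_k-z| .$$

Thus (2.2) implies (2.1) with $\kappa=2\sqrt m$. If the algorithm stops, it stops at a minimizer, and Theorem 1 gives the length bound. Assume from now on that it does not stop.

Suppose that some $z$ belongs to every $K_k$. By Theorem 1, the total length is at most $G(n,2\sqrt m)|x_0-z|$. Hence $x_k\to\bar x\in K_0\subset\operatorname{dom}f$.

If $\nabla f(\bar x)\ne0$, the accepted parameters $\tau_k$ are bounded. Otherwise the rejected trials with parameters $\tau_k/2$ would contradict the second paragraph of this proof. The first equation in (A12) then gives $\nabla f(\bar x)=0$ in the limit, a contradiction. So $\bar x$ is a minimizer.

If $f$ has a minimizer, apply this argument with $z$ the minimizer nearest to $x_0$. If it has none, the argument shows that $\bigcap_kK_k$ is empty. Then $f(x_k)\to\inf f$, and the sequence has no cluster point. ∎

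### Proof of Theorem 5

Call an index $k\ge1$ *leading* if $\ell_k>\ell_{k-1}/2$. Fix $T$, and divide the steps $0,\dots,T-1$ into consecutive groups, beginning a new group at each leading index. Within a group, each step is at most half the preceding one. The initial group therefore has length at most $2\ell_0$, and a group beginning at $k$ has length at most $2\ell_k$.

If $k$ is leading and $F(z)\le F(x_{k+1})$, the subgradient inequality at $x_k$ gives

$$a\ell_k^2\le F(x_k)-F(z)\le b\ell_{k-1}|x_k-z|\le2b\ell_k|x_k-z| .$$

The length of this group is thus at most $(4b/a)|x_k-z|$.

Apply Theorem 1 to the endpoints of the groups after the initial one, with their level sets and with $\kappa=\max\{1,4b/a\}$. For any minimizer $z$,

$$\sum_{k<T}\ell_k\le2\ell_0+G(n,\kappa)\big(2\ell_0+|x_0-z|\big).$$

The bound is independent of $T$, so the sequence has finite length and converges. Finally,

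$$F(x_{k+1})\le F(z)+b\ell_k|x_{k+1}-z|\longrightarrow\min F,$$

and the limit is a minimizer by lower semicontinuity. ∎
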